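# A Short Proof of the Estimation Error Bound for Structured Prediction with Approximate Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the estimation error bound of Wu et al. [2017, Theorem 4]. One translation of a Gaussian vector takes the place of the PAC-Bayes theorem, and one Lipschitz inequality covers both underestimate and overestimate inference. The statement needs a correction. Its parameter $\lambda_S$ must count the features active on an input, whereas the printed formula counts those of a single output. With the printed formula the theorem is false, even for exact inference. With the corrected count we prove it in full, with slightly better constants.

## 1 Introduction

A linear structured predictor assigns to an input $x$ the output

$$h(x,w)=\arg\max_{y\in\mathcal Y}w^{\mathsf T}\Phi(x,y),\qquad w,\ \Phi(x,y)\in\mathbf R^d.$$

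When this maximization is too costly, one uses an algorithm $h'$ whose score is within a factor $\rho$ of the optimum. The main theorem of Wu et al. [2017] bounds the risk of such an algorithm, under Gaussian parameter noise, by an empirical margin loss plus a complexity term. Their proof invokes the PAC-Bayes theorem and then makes a separate margin argument for each type of approximation.

This note has two results.

- We prove the bound from first principles, with the feature count replaced by a free parameter $\lambda$ (Theorem 3). The inequality of Wu et al. follows whenever $\lambda$ is at least half the average number of features active on a training input.
- We show that the printed choice $\lambda_S=\max_{i,y}\|\Phi(x_i,y)\|_0$ makes their inequality false in general, for both types of approximation (Section 3.2). The literal statement therefore cannot be proved. This is the only respect in which our result falls short of it.

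## 2 Related Work

Margin bounds based on a Gaussian centred at a multiple of $w$ go back to Langford and Shawe-Taylor [2002]. McAllester [2007] treated exact structured inference by bounding the noise coordinate by coordinate, and we keep that idea. In his theorem, as restated by Honorio and Jaakkola [2016, Theorem 1], features are counted over all candidate outputs. Our correction returns to this way of counting. Kulesza and Pereira [2007] adapted the argument to LP relaxations, and Wu et al. [2017] to $\rho$-approximations. Neyshabur et al. [2018] also derive margin bounds from a uniform bound on score perturbations.

These structured prediction bounds all rest on the PAC-Bayes theorem [McAllester, 2003]. The shortest derivations we know, such as that of Hellström and Durisi [2020], bound an exponential moment of the *squared* generalization gap, change measure, and use the convexity of both the exponential and the square. Our inequality (4), including its factor $\sqrt m$, is the Gaussian case of their bound. Averaging an exponential moment over a Gaussian temperature is the method of mixtures [Robbins, 1970], used for PAC-Bayes bounds by Chugg et al. [2023], among others.

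The ingredients of our proof are thus known, and the saving comes from their arrangement. We leave the temperature unintegrated, as one more coordinate of the noise, and translate it together with the parameter. No moment bound for the squared gap, variational formula or KL computation is needed, and Jensen's inequality is used once.

## 3 Learning Error Analyses

Let $S=\{(x_i,y_i)\}_{i=1}^m$, with $m\ge2$, be drawn i.i.d. from $\mathcal D$. Fix an inference algorithm $h'$ and a loss $l$ with values in $[0,1]$. All functions are assumed measurable. The next two definitions are those of Wu et al. [2017].

**Definition 1.** Let $\rho>0$, $s^*=w^{\mathsf T}\Phi(x,h(x,w))$ and $s'=w^{\mathsf T}\Phi(x,h'(x,w))$. The output $h'(x,w)$ is a *$\rho$-underestimate* if it lies in $\mathcal Y$ and $\rho s^*\le s'\le s^*$. It is a *$\rho$-overestimate* if it lies in a given set $\bar{\mathcal Y}\supseteq\mathcal Y$ and $s^*\le s'\le\rho s^*$.

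**Definition 2.** The $\rho$-margin is $m_\rho(x,y,\hat y,w)=\rho\,w^{\mathsf T}\Phi(x,y)-w^{\mathsf T}\Phi(x,\hat y)$.

Candidate outputs $y$ range over $\mathcal Y$ for underestimation and over $\bar{\mathcal Y}$ for overestimation. Put

$$M_i=\max_y\|\Phi(x_i,y)\|_1,\qquad A_i=\{p:\Phi_p(x_i,y)\ne0\text{ for some }y\},\qquad n_S=\frac1m\sum_{i=1}^m|A_i|.$$

We call $A_i$ the set of features *active* on $x_i$. Given rates $\rho_i$, let $\rho=\max_i\rho_i$ and $y_i^*=h(x_i,w)$. With $\mathrm I$ the indicator function, the empirical margin loss is

$$\mathcal L(w,S)=\begin{cases}\frac1m\sum_i\max_y l(y_i,y)\,\mathrm I\big(m_{\rho_i}(x_i,y_i^*,y,w)\le M_i\big)&\text{for underestimation,}\\[4pt]\frac1m\sum_i\max_y l(y_i,y)\,\mathrm I\big(m_{\rho_i}(x_i,y_i^*,y,w)\ge-M_i\big)&\text{for overestimation.}\end{cases}$$

### 3.1 Estimation Error

For $0<\|w\|^2<2m\lambda$, set

$$\varepsilon=\sqrt{2\ln\frac{2m\lambda}{\|w\|^2}},\qquad\alpha=(1+\rho)\varepsilon,\qquad Q=N(\alpha w,I_d),$$

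and let $L(Q,\mathcal D,h')=\mathbf E_{w'\sim Q}\mathbf E_{(x,y)\sim\mathcal D}\,l(y,h'(x,w'))$.

**Theorem 3.** *For any $\mathcal D$ and $\delta\in(0,1]$, the following holds with probability at least $1-\delta$ over $S$. Suppose that $h'(x_i,v)$ is a $\rho_i$-underestimate for all $i$ and all $v\in\mathbf R^d$, or a $\rho_i$-overestimate for all $i$ and $v$. Then, simultaneously for all $w$ and $\lambda$ with $0<\|w\|^2<2m\lambda$,*

$$L(Q,\mathcal D,h')\le\mathcal L(w,S)+\frac{n_S}{2\lambda}\cdot\frac{\|w\|^2}{m}+\sqrt{\frac{(1+\rho)^2\|w\|^2\ln\frac{2m\lambda}{\|w\|^2}+\ln\frac{\sqrt m}{\delta}}{2(m-1)}}.\tag{1}$$

*In particular, whenever $\lambda\ge n_S/2$,*

$$L(Q,\mathcal D,h')\le\mathcal L(w,S)+\frac{\|w\|^2}{m}+\sqrt{\frac{(1+\rho)^2\|w\|^2\ln\frac{2m\lambda}{\|w\|^2}+\ln\frac m\delta}{2(m-1)}}.\tag{2}$$

The proof is in the supplementary material below.

Theorem 4 of Wu et al. is inequality (2) with $\lambda=\lambda_S$. In words, they describe $\lambda_S$ as the largest number of non-zero features on a sample. If this is read as $\max_i|A_i|$, Theorem 3 gives their theorem with the same hypotheses, posterior and margin loss. Inequality (1) then also halves the middle term and replaces $\ln(m/\delta)$ by $\ln(\sqrt m/\delta)$.

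Their formula, however, is $\lambda_S=\max_{i,y}\|\Phi(x_i,y)\|_0$. For this value (1) still holds, and so does (2) if $n_S\le2\lambda_S$. Otherwise (2) can fail, as we now show.

### 3.2 Why the Feature Count Must Be Corrected

In both examples, $\mathcal D$ is concentrated on one pair, so $S$ is deterministic. Let $e_1,\dots,e_d$ be the standard basis. Take the 0-1 loss, $m=1000$, $\delta=1/2$, $\rho_i=1$ and $w=4e_1$. We will have $M_i=1$, $\mathcal L(w,S)=0$, and a printed count $\lambda_S\in\{1,2\}$. The right side of (2) at $\lambda=\lambda_S$ is then at most

$$0.016+\sqrt{\frac{64\ln250+\ln2000}{1998}}<0.45.$$

A draw from $Q$ has the form $be_1+g$, where $g$ is standard Gaussian and $b$ does not depend on $d$. In each example the risk tends to $1$ as $d\to\infty$, which contradicts (2).

**Underestimation.** Let $\mathcal Y=\{1,\dots,d\}$ and $\Phi(x,y)=e_y$, with correct label $1$. Let $h'$ be exact inference. Here $\lambda_S=1$. Every wrong label has margin $4>M_i$, so $\mathcal L(w,S)=0$. The noisy prediction is wrong whenever $\max_{j\ge2}g_j>b+g_1$, and the probability of this event tends to $1$.

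**Overestimation.** Identify outputs with their feature vectors. Let the correct output be $0$, and take

$$\mathcal Y=\{0\},\qquad\bar{\mathcal Y}=\{0\}\cup\{(e_1+ae_j)/2:\ |a|\le1,\ 2\le j\le d\}.$$

Let $h'$ return a non-zero output of score zero if there is one, and $0$ otherwise. It is a $1$-overestimate for every parameter, and $\lambda_S=2$. Every wrong output has margin $-2<-M_i$, so $\mathcal L(w,S)=0$. The noisy prediction is wrong whenever $\max_{j\ge2}|g_j|\ge|b+g_1|$, and this probability also tends to $1$.

## 4 Conclusion

The estimation error bound for approximate inference follows from a Gaussian translation and the Lipschitz continuity of the $\rho$-margin. It requires features to be counted over all candidate outputs of an input, since sparsity of the individual outputs is not enough. We have not revisited the stability and approximation error results of Wu et al.

# Supplementary Material

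## 1 Proofs

We use two elementary facts. First, if $g$ is a standard Gaussian vector, $a$ is fixed and $f\ge0$, then translating the variable of integration gives

$$\mathbf Ef(g)=\mathbf E\big[f(a+g)\,e^{-a^{\mathsf T}g-\|a\|^2/2}\big].\tag{3}$$

Second, $\mathbf Ee^{s(\mathbf EX-X)}\le e^{s^2/8}$ for a random variable $X\in[0,1]$ and every real $s$ [Hoeffding, 1963]. Indeed, the logarithm of the left side vanishes at $s=0$ together with its derivative. Its second derivative is the variance of a distribution on $[0,1]$, which is at most $1/4$.

### 1.1 Proof of Theorem 3

**From the sample to the distribution.** Write

$$G(v)=\mathbf E_{\mathcal D}\,l(y,h'(x,v))-\frac1m\sum_i l(y_i,h'(x_i,v)).$$

Let $(t,g)$ be standard Gaussian in $\mathbf R\times\mathbf R^d$, independent of $S$. Put $c=2\sqrt{m-1}$ and $Z=\mathbf E_{t,g}\,e^{ctG(g)}$. Hoeffding's bound, applied to each of the $m$ independent samples, gives

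$$\mathbf E_SZ\le\mathbf E_t\,e^{c^2t^2/(8m)}=\frac1{\sqrt{2\pi}}\int e^{-t^2/(2m)}\,dt=\sqrt m.$$

By Markov's inequality, $Z\le\sqrt m/\delta$ with probability at least $1-\delta$. This event does not involve $w$, $\lambda$ or the $\rho_i$. Fix any $S$ in it, and let $\Gamma=\mathbf E_gG(\alpha w+g)$. Apply (3) to $Z$ with $a=(c\Gamma,\alpha w)$, and then apply Jensen's inequality. Since $t$ and $g$ are centred and independent,

$$\ln\frac{\sqrt m}\delta\ \ge\ \ln Z\ \ge\ \mathbf E\big[c(c\Gamma+t)\,G(\alpha w+g)\big]-\frac{c^2\Gamma^2+\alpha^2\|w\|^2}2\ =\ 2(m-1)\Gamma^2-\frac{\alpha^2\|w\|^2}2.\tag{4}$$

Hence $\Gamma$ is at most the square root in (1).

**From the margin to the sample.** Fix $i$ and define

$$F(v,y)=\rho_i\max_{z\in\mathcal Y}v^{\mathsf T}\Phi(x_i,z)-v^{\mathsf T}\Phi(x_i,y).$$

Then $F(w,y)=m_{\rho_i}(x_i,y_i^*,y,w)$ and $F(\alpha w,y)=\alpha F(w,y)$. Suppose that $|g_p|\le\varepsilon$ for all $p\in A_i$. Adding $g$ to the parameter then moves every score, and hence the maximum score, by at most $\varepsilon M_i$. Therefore

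$$|F(\alpha w+g,y)-\alpha F(w,y)|\le(1+\rho_i)\varepsilon M_i\le\alpha M_i\qquad\text{for every }y.\tag{5}$$

Take $y=h'(x_i,\alpha w+g)$. By Definition 1, $F(\alpha w+g,y)$ is non-positive for underestimation and non-negative for overestimation. So (5) gives $F(w,y)\le M_i$ or $F(w,y)\ge-M_i$, respectively. In either case $l(y_i,y)$ is at most the $i$th maximum in $\mathcal L(w,S)$.

By (3) in one dimension with $a=\varepsilon$,

$$\mathbf P(|g_p|>\varepsilon)=2e^{-\varepsilon^2/2}\,\mathbf E\big[e^{-\varepsilon g_p}\mathrm I(g_p>0)\big]\le e^{-\varepsilon^2/2}=\frac{\|w\|^2}{2m\lambda}.$$

The supposition on $g$ thus fails with probability at most $|A_i|\,\|w\|^2/(2m\lambda)$, and in that event the loss is at most $1$. Averaging over $i$ gives

$$L(Q,\mathcal D,h')-\Gamma=\frac1m\sum_i\mathbf E_g\,l\big(y_i,h'(x_i,\alpha w+g)\big)\le\mathcal L(w,S)+\frac{n_S\|w\|^2}{2m\lambda}.$$

Together with the bound on $\Gamma$, this proves (1), and (2) follows. $\square$
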